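\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Deterministic Estimates of the Expected Edit Distance from Pseudorandom Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent, uniformly random strings of length $n$ over $k\geq2$
symbols have expected edit distance $n\alpha_k(n)$, where $\alpha_k(n)$
tends to a constant $\alpha_k$. Bilardi and Schimd proved that
$0\leq\alpha_k(n)-\alpha_k\leq\bigO(\sqrt{\log n/n})$ and deduced that
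$\alpha_k$ is computable. For fixed $k$, their procedure guarantees an
error of at most $\epsilon$ in time $2^{\bigO(\epsilon^{-2}\log(1/\epsilon))}$.

We give a deterministic algorithm that does so in time
$2^{\bigO(\epsilon^{-1/2}\log^6(1/\epsilon))}$, uniformly in $k$. Thus
the average over $2^s$ explicit pairs of strings determines $\alpha_k$
up to $\bigO(s^{-2}\log^{12}s)$, where the previous guarantee was
$\bigO(\sqrt{\log s/s})$. The same time bound holds for each
Chv\'atal--Sankoff constant.

We also prove that $\alpha_k(n)-\alpha_k\leq20\sqrt{\ln(2n+1)/(kn)}$,
and that $\alpha_k(n)-\alpha_k\geq\kappa_k/(2n+1)$, with $\kappa_k>0$,
for at least one of the lengths $n$ and $n+1$. By the latter fact,
exhaustive averaging cannot match the new algorithm, whatever monotone
bound on the rate of convergence it uses.

The algorithmic gain is asymptotic and gives no new numerical values.
For fixed $k$, the order in $n$ of the upper bound on
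$\alpha_k(n)-\alpha_k$ is not improved.
\end{abstract}

\section{Introduction}
The \emph{edit distance} counts the fewest insertions, deletions, and
substitutions that turn one string into another. To decide whether an
observed distance is evidence of a common origin, as in the assembly of
noisy DNA reads \cite{GMR16}, one needs its typical value for unrelated
strings.

Write $e_k(n)=n\alpha_k(n)$ for the expected distance between two
independent uniform strings of length $n$ over $k$ symbols. By
subadditivity, $\alpha_k(n)$ converges to $\alpha_k=\inf_n\alpha_k(n)$.
The corresponding limits $\gamma_k$ for the longest common subsequence
(LCS) are the Chv\'atal--Sankoff constants \cite{CS75}. Bilardi and
Schimd \cite{BS22} showed that
\begin{equation}\label{eq:BS}
\alpha_k(n)-Q(n)\leq\alpha_k\leq\alpha_k(n),
\end{equation}
where
\[
Q(n)=\sqrt{\frac{2}{n-1}\left(\frac{n+1}{n-1}+\ln(n-1)\right)}+\frac1{n-1},
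\]
and concluded that $\alpha_k$ is a computable real number.

The computation behind this conclusion is very expensive. An error of
$\epsilon$ calls for a length of order $\epsilon^{-2}\log(1/\epsilon)$,
and all strings of that length are enumerated. Sampling takes polynomial
time, but yields only a confidence interval. We show that a guaranteed
interval can be obtained from a list of strings whose size has, up to
logarithmic factors, the fourth root of the previous exponent.

\paragraph*{Related work}
Alexander \cite{Ale94} established the rate $\sqrt{\log n/n}$ for the
LCS. Lember, Matzinger, and Torres \cite{LMT12} extended it to general
scoring schemes, and (\ref{eq:BS}) is derived from their theorem.
Lueker \cite{Lue09} introduced convergent sequences of bounds to
$\gamma_k$. As summarized in \cite{BS22}, his upper bounds have error
$\bigO((\log h/h)^{1/3})$ at a cost exponential in $h$. His technique
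underlies the numerical lower bounds to $\gamma_k$ of Heineman
\emph{et al.} \cite{HMR+24} and the numerical upper bounds to $\alpha_k$
of Rosenfeld \cite{Ros24}. We know of no earlier unconditional
deterministic guarantee better than $2^{\epsilon^{-2+o(1)}}$ for either
family of constants.\footnote{The claim that $\gamma_2$ is algebraic,
cited in \cite{BS22}, has to our knowledge been withdrawn. Nothing below
depends on it.} Under unproved circuit lower bounds, sampling can be
derandomized in polynomial time \cite{IW97}.
Table~\ref{tab:compare} compares the unconditional guarantees.

Two recent lines of work are related, but do not lead to our time bound.
Approximation schemes for a given pair of strings, such as \cite{MR26},
reduce the work per pair, whereas the obstacle here is the number of
pairs. Power savings over the square-root rate are known in rotationally
invariant first-passage percolation (see \cite{AB26} and its
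references). By Proposition~\ref{prop:lower} below, an analogue for
strings would still leave exhaustive averaging with an exponent of order
at least $1/\epsilon$.

Our strings come from the generator of Impagliazzo, Nisan, and Wigderson
\cite{INW94}, built on the small-bias sets of \cite{AGHP92}. Its
analysis uses a norm from communication complexity (see \cite{LS09}) and
the low-degree approximations of a disjunction in \cite{LN90,KLS96}. The
resulting square root is the one familiar from quantum protocols for set
disjointness \cite{BCW98}. Such approximations were combined with
generators for communication protocols in \cite{KKL+20}. We also borrow
three ideas: isolation by random weights \cite{MVV87}, in the
exponential form of \cite{MPVX15}; an error allowance proportional to
the scale, as in \cite{Aro98,AKO10}; and branch and bound for Lipschitz
functions \cite{Shu72}. The new ingredient is
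Theorem~\ref{thm:separable}. It provides one function that is close to
the edit distance and that can be evaluated cheaply, and almost exactly,
across every cut of the string.

\begin{table}[t]
\centering
\caption{Deterministic time for additive error $\epsilon$, with $k$ fixed.}
\label{tab:compare}
\vspace*{3mm}
\begin{tabular}{lcc}
\hline
Method & Constant & Time\\
\hline\\[-3mm]
Lueker's upper bounds \cite{Lue09} & $\gamma_k$ & $2^{\bigO(\epsilon^{-3}\log(1/\epsilon))}$\\
Enumeration with \cite{Ale94,LMT12} & $\gamma_k$ & $2^{\bigO(\epsilon^{-2}\log(1/\epsilon))}$\\
Bilardi and Schimd \cite{BS22} & $\alpha_k$ & $2^{\bigO(\epsilon^{-2}\log(1/\epsilon))}$\\
Enumeration with any monotone rate bound & $\alpha_k$ & $2^{\Omega(1/\epsilon)}$\\
This work & $\alpha_k,\ \gamma_k$ & $2^{\bigO(\epsilon^{-1/2}\log^6(1/\epsilon))}$\\
\hline
\end{tabular}
\end{table}

\paragraph*{Paper contributions and organization}
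Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:rate}
takes up two questions of \cite{BS22} on $\alpha_k(n)-\alpha_k$: how it
depends on $k$, and whether it can be bounded from below. We replace
$Q(n)$ by a quantity that is at most $\sqrt{200/k}\,Q(n)$, which is an
improvement for $k\geq200$. We also show that no non-increasing bound
can be $o(1/n)$.

Section~\ref{sec:generator} describes the pseudorandom strings, together
with a condition on a function under which they reproduce its mean.
Section~\ref{sec:separable} verifies this condition for a small
perturbation of the edit distance.

Section~\ref{sec:estimates} contains the algorithms. The main result,
Theorem~\ref{thm:main}, computes $\alpha_k$ within $\epsilon$ in time
$2^{\bigO(E)}$, where
\begin{equation}\label{eq:E}
E=\min\left\{\epsilon^{-1/2}\log^6\frac1\epsilon,\
\Big(1+\frac1{k\epsilon}\Big)\log^4\frac1\epsilon\right\}.
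\end{equation}
For fixed $k$, this guarantees asymptotically four times as many digits
as \cite{BS22} within a given time. We also approximate $\alpha_k(n)$ to
any fixed inverse polynomial accuracy in time $2^{n^{1/2+o(1)}}$.
Section~\ref{sec:conclusion} lists some open problems.

\section{Preliminaries}\label{sec:prelim}
We collect here the definitions, and we cast the edit distance and the
LCS in a common form.

\subsection{Notation and definitions}
We write $\log$ for the binary logarithm, and $[A]$ for the indicator of
$A$. Constants hidden by $\bigO(\cdot)$ are effective, and they are
absolute unless stated otherwise. Time and space bounds exclude reading
the input. The \emph{rate of convergence} is
$q_k(n)=\alpha_k(n)-\alpha_k\geq0$.

An \emph{alignment} of strings $x$ and $y$ is a possibly empty sequence
of pairs of positions $(i_1,j_1),\ldots,(i_r,j_r)$, strictly increasing
in both coordinates. A pair $(i,j)$ is a \emph{match} if $x[i]=y[j]$.
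The cost of an alignment is the number of its pairs that are not
matches, plus the number of unaligned symbols of the two strings. The
edit distance $d_E(x,y)$ is the least cost of an alignment.

\subsection{Alignment weights}
Let $\Sigma$ be a finite alphabet and let
$w:\Sigma\times\Sigma\to[0,1]$ be symmetric. For $x,y\in\Sigma^n$, let
$W(x,y)$ be the maximum over all alignments of
$\sum_\ell w(x[i_\ell],y[j_\ell])$. The function $W$ is symmetric, and
changing one symbol changes it by at most $1$.

The LCS corresponds to $w(a,b)=[a=b]$. The choice
$w(a,b)=(1+[a=b])/2$ gives
\begin{equation}\label{eq:dW}
d_E(x,y)=2n-2W(x,y).
\end{equation}
A scoring scheme of \cite{LMT12} also takes this form after subtracting
the gap price from all scores, replacing negative values by zero, and
rescaling. We need the following case of the theorem in that paper.

\begin{theorem}[\cite{LMT12}]\label{thm:LMT}
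Let all symbols of $X,Y\in\Sigma^n$ be independent, with a common
distribution $\pi$. Let $l(n)=\E W(X,Y)/n$ and $l=\lim_n l(n)$. Then
$0\leq l-l(n)\leq Q(n)$ for every even $n\geq2$.
\end{theorem}

\section{Rate of convergence of $\alpha_k(n)$}\label{sec:rate}
In this section, all random strings are uniform and independent. We
first bound $q_k(n)$ from above, with a gain in $k$, and then from
below.

\subsection{An upper bound decreasing with $k$}
For strings of any lengths, put $S(x,y)=(|x|+|y|)/2-d_E(x,y)$. This is
the maximum, over all alignments, of the number of matches minus half
the number of unaligned symbols. It is superadditive under
concatenation, and it is non-negative when $|x|=|y|$.

Let $S_n=S(X,Y)$ for random strings of length $n$, so that
$\E S_n=n(1-\alpha_k(n))$. Choose an optimal alignment by a fixed rule,
and let $K$ be its number of matches.

\begin{lemma}\label{lem:matches}
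We have $0\leq S_n\leq K$, and every pair $(i,j)$ of the chosen
alignment satisfies $|i-j|\leq K$. Moreover, $\E e^K\leq e^{31n/k}$.
\end{lemma}
\begin{proof}
Suppose that each string has $I/2$ unaligned symbols. Then
$0\leq S_n=K-I/2$ and $|i-j|\leq I/2\leq K$.

Let $o_1,\ldots,o_K$ be the offsets $j-i$ of the successive matches, and
let $o_0=0$. Since $\sum_r|o_r-o_{r-1}|\leq I$,
\[
K\leq K+S_n\leq2K-\tfrac12\sum_{r}|o_r-o_{r-1}|.
\]
Bound $e^K$ by summing the exponential of the right-hand side over all
alignments that consist of matches only. A given alignment with $r$
pairs is of this kind with probability $k^{-r}$. It is determined by its
positions in $X$ and by its offset increments. As
$e^2\sum_{z\in\mathbb Z}e^{-|z|/2}<31$, we obtain
$\E e^K\leq\sum_r\binom nr(31/k)^r\leq e^{31n/k}$.
\end{proof}

The next proof combines Alexander's block argument \cite{Ale94} with the
entropy method, used as in \cite{BLM03}. For $U>0$, let
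$\Ent(U)=\E[U\ln U]-\E U\ln\E U$. We use two standard inequalities
\cite[Theorems 6.6 and 4.13]{BLM13}. If $Z$ is a function of finitely
many independent, finitely valued variables, $Z_i$ is its minimum over
the $i$-th variable, and $\beta>0$, then
\begin{equation}\label{eq:LSI}
\Ent(e^{\beta Z})\leq\frac{\beta^2}{2}\,
\E\Big[e^{\beta Z}\sum_i(Z-Z_i)^2\Big].
\end{equation}
Also, for bounded variables $U>0$ and $K$,
\begin{equation}\label{eq:dual}
\E[UK]\leq\Ent(U)+\E U\,\ln\E e^K.
\end{equation}

\begin{theorem}\label{thm:rate}
For all $k\geq2$ and $n\geq2$,
\[
q_k(n)\leq1-\alpha_k\leq\frac{31}k
\qquad\text{and}\qquad
q_k(n)\leq20\sqrt{\frac{\ln(2n+1)}{kn}}.
\]
\end{theorem}
\begin{proof}
The first claim follows from $0\leq\E S_n\leq\E K\leq31n/k$, which holds
for every $n$ by Lemma~\ref{lem:matches} and Jensen's inequality.

Fix $0<\beta\leq1/2$ and put $\Phi=\E e^{\beta S_n}\geq1$. Changing a
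symbol lowers $S_n$ by at most $1$, and it can lower $S_n$ only if the
symbol lies in one of the $K$ matches. For $Z=S_n$, the sum in
(\ref{eq:LSI}) is therefore at most $2K$. By (\ref{eq:dual}) and
Lemma~\ref{lem:matches},
\[
(1-\beta^2)\Ent(e^{\beta S_n})\leq31\beta^2(n/k)\,\Phi.
\]
The derivative of $\beta^{-1}\ln\Phi$ equals
$\Ent(e^{\beta S_n})/(\beta^2\Phi)$, so it is at most $42n/k$.
Integrating from $0$ gives
\begin{equation}\label{eq:herbst}
\beta^{-1}\ln\Phi\leq\E S_n+42\beta n/k.
\end{equation}

If $i+j\leq n$, then $\E e^{\beta S(X[1..i],Y[1..j])}\leq\sqrt\Phi$. To
see this, append an independent pair of lengths $(j,i)$, then a pair of
common length $n-i-j$, and use superadditivity.

Now take strings of a large length $n'$. Cut an optimal alignment
greedily into consecutive pieces that use $n-1$ or $n$ symbols in total,
except for a last piece that uses at most $n$. There are at most
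$r=\lfloor2n'/(n-1)\rfloor+1$ pieces. Each piece but the last has one of
$2n+1$ possible pairs of lengths, and these determine the last. For
prescribed lengths, the pieces are independent. Summing over all
possibilities,
\[
e^{\beta\E S_{n'}}\leq\E e^{\beta S_{n'}}\leq r\big((2n+1)\sqrt\Phi\big)^r.
\]
Let $\ell=\ln(2n+1)$. Letting $n'\to\infty$ gives
$(n-1)(1-\alpha_k)\leq(2\ell+\ln\Phi)/\beta$. With (\ref{eq:herbst}) and
the first claim, this yields
\[
q_k(n)\leq\frac{31}{kn}+\frac{42\beta}k+\frac{2\ell}{\beta n}.
\]

Write $\rho=\sqrt{\ell/(kn)}$. We may assume $kn\geq400\ell$, since
otherwise $20\rho>1$. Then $31/(kn)\leq1.55\rho$. If
$\beta=\sqrt{k\ell/(21n)}$ is at most $1/2$, this choice makes the last
two terms add up to $2\sqrt{84}\,\rho<18.4\rho$. Otherwise
$n<4k\ell/21$, and $q_k(n)\leq31/k<14\rho$.
\end{proof}

\subsection{A lower bound}
We have $\alpha_k>0$ by \cite{BS22}. We also have
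$\alpha_k\leq\alpha_k(3)<1-1/k$, because the edit distance never exceeds
the Hamming distance and is smaller for the pair $010$, $101$. Hence
\[
\kappa_k=\frac{\alpha_k}2\left(1-\frac{\alpha_k}{1-1/k}\right)>0.
\]

\begin{proposition}\label{prop:lower}
For all $k\geq2$ and $n\geq1$, we have
$nq_k(n)+(n+1)q_k(n+1)\geq\kappa_k$. In particular, every non-increasing
upper bound to $q_k$ is at least $\kappa_k/(2n+1)$ at $n$.
\end{proposition}
\begin{proof}
Let $\Delta=nq_k(n)+(n+1)q_k(n+1)$ and $\mu=e_k(n+1)-e_k(n)$. Then
$|\mu-\alpha_k|\leq\Delta$.

Take random strings of length $2n+1$. Let $A_i$ be the distance between
their prefixes of length $i$, and $B_i$ the distance between their
suffixes of length $i$. The variables
\[
J=A_n+B_{n+1}-A_{2n+1},\qquad J'=A_{n+1}+B_n-A_{2n+1}
\]
are non-negative. Each has mean at most $\Delta$, since
$e_k(2n+1)\geq(2n+1)\alpha_k$. With $U=A_{n+1}-A_n$ and
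$U'=B_{n+1}-B_n$, we get $\E|U-U'|=\E|J'-J|\leq2\Delta$.

By the usual recurrence for $d_E$, the variables $U$ and $U'$ lie in
$\{0,1\}$, and they vanish when the two middle symbols agree. Given any
two distinct middle symbols, $U$ and $U'$ are independent. By symmetry
under reversal and under permutations of the alphabet, each then equals
$1$ with probability $\mu/(1-1/k)$. Therefore $\E|U-U'|=2g(\mu)$, where
$g(z)=z(1-z/(1-1/k))$. The function $g$ is $1$-Lipschitz on $[0,1-1/k]$,
so $2\kappa_k=g(\alpha_k)\leq g(\mu)+\Delta\leq2\Delta$.
\end{proof}

A non-increasing bound on $q_k$ can thus certify an error of $\epsilon$
only at lengths $\Omega(1/\epsilon)$, for fixed $k$. Enumerating the
strings of such a length takes time $2^{\Omega(1/\epsilon)}$. To go
faster, we avoid enumerating them.

\section{Pseudorandom strings}\label{sec:generator}
This section adapts known tools to our setting, with proofs. We define a
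short list of strings and a class of functions whose mean it reproduces.
We then show that certain decision trees can be approximated in the norm
that defines this class. Throughout, $n\geq2$.

\subsection{The generator}
\begin{definition}
Fix a \emph{cut} $p\in\{1,\ldots,n-1\}$, and write $x=x'x''$ with
$|x'|=p$. For $f:\Sigma^n\to\mathbb R$, let $\|f\|_{(p)}$ be the infimum
of $\sum_i|a_i|$ over all finite representations
\[
f(x)=\sum_ia_i\,g_i(x')\,g_i'(x''),\qquad|g_i|,|g'_i|\leq1.
\]
We call $f$ \emph{$(\delta,M)$-separable} if, for every cut $p$, there
is a function $f_p$ with $\max|f-f_p|\leq\delta$ and
$\|f_p\|_{(p)}\leq M$.
\end{definition}
This is a norm. It satisfies $\|1\|_{(p)}=1$ and
$\|fg\|_{(p)}\leq\|f\|_{(p)}\|g\|_{(p)}$.

Let $b,m\geq1$ be integers, and let $\phi:\{0,1\}^b\to\Sigma$. Denote by
$\pi_\phi$ the distribution of $\phi$ on a uniform input. Put
$h=\lceil\log n\rceil$ and $s_i=b+2mi$. Identify $\{0,1\}^m$ linearly
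with the field of $2^m$ elements. For field elements $u,v$, let
$z_i(u,v)\in\{0,1\}^{s_i}$ have coordinates $\langle u^j,v\rangle$, for
$0\leq j<s_i$, where the inner product is taken modulo $2$. Define
$\Gamma_i:\{0,1\}^{s_i}\to\Sigma^{2^i}$ by
\[
\Gamma_0=\phi,\qquad
\Gamma_{i+1}(\sigma,u,v)=\Gamma_i(\sigma)\,\Gamma_i(\sigma\oplus z_i(u,v)),
\]
where juxtaposition denotes concatenation.

Let $\mathcal G$ be the list, with repetitions, of the prefixes of
length $n$ of the strings $\Gamma_h(\sigma)$. It has $2^{b+2mh}$
entries. The field can be constructed by exhaustive search in time
$2^{\bigO(m)}$ and polynomial space. After that, each entry takes
polynomial time.

\begin{proposition}[after \cite{INW94,AGHP92}]\label{prop:INW}
Let $0<\delta\leq1/2$, $M\geq1$, and $m\geq2\log(M(b+2h)/\delta)$. Let
$\tilde X$ be uniform in $\mathcal G$, and let $X$ have independent
symbols with distribution $\pi_\phi$. If $f$ is $(\delta,M)$-separable,
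then $|\E f(\tilde X)-\E f(X)|\leq3\delta n$.
\end{proposition}
\begin{proof}
Let $i<h$, let $u,v$ be uniform, and let $a\in\{0,1\}^{s_i}$ be nonzero.
The expectation of $(-1)^{\langle a,z_i(u,v)\rangle}$ is the probability
that $\sum_ja_ju^j=0$. It therefore lies in $[0,s_h2^{-m}]$. Since
$m\geq4$, we have $s_h\leq(b+2h)2^{m/2}$, so $s_h2^{-m}\leq\delta/M$.
For $|g|,|g'|\leq1$ and an independent uniform $\sigma$, Fourier
expansion and Parseval's identity give
\begin{equation}\label{eq:mixing}
\big|\E[g(\sigma)g'(\sigma\oplus z_i(u,v))]-\E g\,\E g'\big|
\leq\frac\delta M\sum_{a\neq0}|\hat g(a)\hat g'(a)|\leq\frac\delta M.
\end{equation}

Consider a partition of $\{1,\ldots,2^h\}$ into dyadic blocks. Fill each
block, independently, with the output of the $\Gamma_i$ of the right
length on a uniform input. On the first $n$ positions, the partition
with one block gives $\tilde X$, and the partition into singletons gives
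$X$. Pass from the first to the second by halving one block at a time.

Suppose that a block is halved after position $p$. If $p\geq n$, the law
of the first $n$ symbols does not change. If $p<n$, condition on the
other blocks and apply (\ref{eq:mixing}) to each term in a
representation of $f_p$. The mean of $f_p$ changes by at most $\delta$,
so the mean of $f$ changes by at most $3\delta$. Each $p<n$ occurs
exactly once.
\end{proof}

\subsection{Decision trees with disjunctive queries}
\begin{lemma}[after \cite{LN90,KLS96}]\label{lem:poly}
Let $N\geq2$ be an integer and let $0<\eta\leq1/2$. There is a
polynomial $P(z)=\prod_{i=1}^d(1-z/z_i)$, with all $z_i\geq1$ and
$d=\bigO(\sqrt{N\log N\log(1/\eta)})$, such that $0\leq P(j)\leq\eta$
for $j=1,\ldots,N$.
\end{lemma}
\begin{proof}
Put $r=\lceil\ln(1/\eta)/\ln N\rceil$, so that $N^{r-1}\leq1/\eta$. If
$r\geq N$, take $P(z)=\prod_{j=1}^N(1-z/j)$. Otherwise, let $C$ be the
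Chebyshev polynomial of degree $d_0=\lceil\sqrt{N/r}\ln(2/\eta^2)\rceil$,
and put
\[
P_0(z)=\frac{C\big((N+r-2z)/(N-r)\big)}{C\big((N+r)/(N-r)\big)}
\prod_{j=1}^{r-1}\Big(1-\frac zj\Big).
\]
Then $P_0(0)=1$, all roots lie in $[1,N]$, and they include
$1,\ldots,r-1$.

On $[r,N]$, the numerator is at most $1$ in absolute value, and the
product is at most $N^{r-1}\leq1/\eta$. The denominator is at least
$\frac12(1+2\sqrt{r/N})^{d_0}\geq\frac12\exp(d_0\sqrt{r/N})\geq\eta^{-2}$.
So $|P_0|\leq\eta$ on $[r,N]$, and we take $P=P_0^2$. In both cases, the
degree bound follows from the choice of $r$.
\end{proof}

Fix a cut $p$. A \emph{test} is a function $\Sigma^n\to\{0,1\}$ of norm
at most $2n+1$. An \emph{$N$-query} is a disjunction of at most $N$
tests.

\begin{lemma}\label{lem:tree}
Let $f$ be computed by a binary decision tree of depth at most $D$,
whose nodes ask $N$-queries ($N\geq2$) and whose leaves have labels in
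$[0,H]$. For every $0<\eta\leq1/2$, there is a function $f'$ with
$\max|f-f'|\leq HD\eta$ and
\[
\|f'\|_{(p)}\leq H\cdot2^{\bigO\left(D\log(nN)\sqrt{N\log N\log(1/\eta)}\right)}.
\]
\end{lemma}
\begin{proof}
We construct $f'$, with values in $[0,H]$, by induction on the depth. At
a leaf, take the label. At an inner node, let $Z$ be the sum of its
tests. Let $f_0'$ and $f_1'$ be the functions constructed for the
answers ``no'' and ``yes''. With $P$ from Lemma~\ref{lem:poly}, put
\[
f'=P(Z)f_0'+(1-P(Z))f_1'.
\]
This equals $f_0'$ when $Z=0$, and it is within $H\eta$ of $f_1'$ when
$Z\geq1$. Since $\|P(Z)\|_{(p)}\leq(1+N(2n+1))^d$, each level multiplies
the norm bound by at most $3(1+N(2n+1))^d$.
\end{proof}

\section{Separable approximations of the alignment weight}\label{sec:separable}
In this section, we fix the weight function $w$, a string
$y\in\Sigma^n$, and $0<\epsilon\leq1/2$. We regard $W(x,y)$ as a
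function of $x$.

Across any one cut, $W$ can be found within $\epsilon n$ by searching
about $1/\epsilon$ possibilities. This is of no direct use, because
Proposition~\ref{prop:INW} adds up the errors of all cuts. Instead, we
perturb $W$ once, by at most $\epsilon n/2$, so that the perturbed
function can be evaluated almost exactly across every cut. There are
three steps.
\begin{itemize}
\item We express the optimum across a cut as the maximum of a function
  of one real variable, which obeys a one-sided Lipschitz condition.
\item We add random bonuses on all dyadic scales, which leave few
  near-optimal choices on each scale.
\item We locate the maximum by successive refinement, keeping only
  logarithmically many intervals at a time.
\end{itemize}
The bonuses appear only in the analysis, not in the algorithms.

\subsection{Routes}
A \emph{route} is a sequence of integers
$0=c_0\leq c_1\leq\cdots\leq c_n\leq n$. Let \emph{bonuses}
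$B_{i,a}\geq0$ be given for $1\leq i\leq n$ and $0\leq a\leq n$, not
depending on $x$. Step $i$ of the route earns
\[
\max\{w(x[i],y[j]):c_{i-1}<j\leq c_i\}+B_{i,c_i},
\]
where an empty maximum is $0$. Let $V=V(x)$ be the largest total earning
of a route.

Without bonuses, $V=W(x,y)$. Indeed, a route yields an alignment by
selecting a maximizing $j$ in each nonempty step. Conversely, given an
alignment, let $c_i$ be the last position of $y$ aligned with one of
$x[1],\ldots,x[i]$, or $0$ if there is none.

Fix a cut $p$. Let $\head(c)$ be the earning of the first $p$ steps of
the route $c$, and let $\tail(c)$ be that of the remaining steps. For
real $t$, define
\[
\Psi(t)=t+\max\{\tail(c):\head(c)\geq t\},
\]
with $\Psi(t)=-\infty$ if no route qualifies. Fix an optimal route, and
let $t^*$ be its head.

\begin{lemma}\label{lem:psi}
We have $\Psi(t)\leq V$ for all $t$, and $\Psi(t)\geq V-(t^*-t)$ for
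$t\leq t^*$. For fixed reals $t$ and $\theta$, the function
$x\mapsto[\Psi(t)\geq\theta]$ is a test.
\end{lemma}
\begin{proof}
The two inequalities follow from the definition of $\Psi$, the second by
considering the optimal route.

Let $a(x')$ be the least value of $c_p$ over the initial segments
$c_0,\ldots,c_p$ that earn at least $t$, with $a(x')=\infty$ if there is
none. Let $G_{x''}(a)$ be the largest tail given $c_p=a$. Lowering $c_p$
while keeping $c_{p+1},\ldots,c_n$ cannot lower the tail, so $G_{x''}$
is non-increasing. Hence $\Psi(t)=t+G_{x''}(a(x'))$ whenever $a(x')$ is
finite, and
\[
[\Psi(t)\geq\theta]=\sum_{a=0}^n[a(x')=a]\,[G_{x''}(a)\geq\theta-t].
\qedhere
\]
\end{proof}

\subsection{Random bonuses}
Set
\[
\Lambda=\lceil\log(n/\epsilon)\rceil+5,\qquad R=5\Lambda,
\]
and let $N$ be the least power of two that is at least
$18\Lambda^2/\epsilon$. Let $\lambda(i)$ be the largest power of two
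dividing $i$. Take
\[
B_{i,a}=T_i\,\xi_{i,a},\qquad T_i=3\lambda(i)/N,
\]
where the $\xi_{i,a}$ are independent exponential variables of mean $1$.
Let $\mathcal B$ be the event that all of them are at most $3\Lambda$.
Its complement has probability at most $n(n+1)e^{-3\Lambda}\leq1/2$.

\begin{lemma}\label{lem:bonus}
Suppose that $\mathcal B$ holds. Let $q\geq0$ be a multiple of a power
of two larger than $j$, with $q+j\leq n$. Then the bonuses of steps
$q+1,\ldots,q+j$ of any route add up to at most $\epsilon j/2$. In
particular,
\begin{equation}\label{eq:VW}
W(x,y)\leq V(x)\leq W(x,y)+\epsilon n/2\leq2n\qquad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
For $1\leq i\leq j$, we have $\lambda(q+i)=\lambda(i)$. Each power of
two contributes at most $j$ to $\sum_{i\leq j}\lambda(i)$, so this sum
is at most $(1+\log n)j\leq\Lambda j$. The bonuses therefore add up to
at most $9\Lambda^2j/N\leq\epsilon j/2$. For (\ref{eq:VW}), take $q=0$
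and $j=n$.
\end{proof}

Let $V_q(a)$ be the largest total earning of a route with $c_q=a$. We
say that $x$ is \emph{isolated} if, for every $1\leq q\leq n$, at most
$R$ values of $a$ satisfy $V_q(a)\geq V-T_q$.

\begin{lemma}\label{lem:isolation}
For every $x$, we have
$\Pr[x\text{ is not isolated}\mid\mathcal B]\leq2n\,8^{-\Lambda}$.
\end{lemma}
\begin{proof}
We use the argument for exponential shifts from \cite{MPVX15}. Work
first with the unconditioned law. Fix $q$, and fix all bonuses of the
other steps. Then $V_q(a)=r_a+T_q\xi_{q,a}$ for certain constants $r_a$,
and $V=\max_aV_q(a)$. We may assume $n+1>R$.

Condition on the set $A$ of the indices of the $R$ largest values, and
on all values outside $A$. Let $z$ be the largest of the latter. The
values in $A$ are now independent, each conditioned to exceed $z$. By
lack of memory, each exceeds $z+T_q$ with probability at least $1/e$. If
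one of them does, no index outside $A$ satisfies $V_q(a)\geq V-T_q$.

So the condition at $q$ fails with probability at most
$(1-1/e)^{5\Lambda}\leq8^{-\Lambda}$. Sum over $q$ and divide by
$\Pr[\mathcal B]\geq1/2$.
\end{proof}

\subsection{Searching for the optimum}
\begin{proposition}\label{prop:search}
Fix bonuses for which $\mathcal B$ holds, and fix a cut $p$. There is a
decision tree of depth at most $480\Lambda^2$, with $N$-queries and with
labels in $[0,2n]$, whose output is within $2^{1-\Lambda}$ of $V(x)$ for
every isolated $x$.
\end{proposition}
\begin{proof}
The search has one stage for each \emph{resolution}
$\tau=2^\Lambda,2^{\Lambda-1},\ldots,2^{-\Lambda}$. At resolution
$\tau$, put $L=N\tau$. A \emph{cell} is an interval $I=[jL,(j+1)L)$ with
$j\geq0$ an integer, and its \emph{value} is
\[
\psi(I)=\max\{\Psi(t):t\in I\cap\tau\mathbb Z\}.
\]
By Lemma~\ref{lem:psi}, asking whether $\psi(I)$ reaches a given
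threshold is an $N$-query. By the same lemma, the cell $I^*$ containing
$t^*$ satisfies
\begin{equation}\label{eq:Istar}
V-\tau<\psi(I^*)\leq V.
\end{equation}

Each stage produces a number $\theta$ and a list of cells such that:
\begin{enumerate}
\item[(i)] $\theta\leq V<\theta+2\tau$;
\item[(ii)] $I^*$ is in the list;
\item[(iii)] $\psi(I)\geq\theta-\tau$ for every $I$ in the list.
\end{enumerate}
At $\tau=2^\Lambda>2n$, we take $\theta=0$ and the single cell $[0,L)$.
The three conditions hold by (\ref{eq:VW}).

\emph{Refinement.} Let $\theta'$ be the number produced at resolution
$2\tau$, so that $\theta'\leq V<\theta'+4\tau$. Halve all the listed
cells. For each half $I$ and each $j\in\{-2,\ldots,3\}$, ask whether
$\psi(I)\geq\theta'+j\tau$. Let $\theta$ be the largest threshold that
receives a positive answer. Keep the halves with
$\psi(I)\geq\theta-\tau$.

One of the halves is $I^*$, so (\ref{eq:Istar}) gives
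$\theta\geq\theta'-\tau$. Thus $\theta-\tau$ is among the thresholds
asked, and the new list is determined by the answers. Clearly
$\theta\leq V$. Also $\psi(I^*)<\theta+\tau$, either because the next
threshold was rejected or because $\theta+\tau=\theta'+4\tau>V$.
Together with (\ref{eq:Istar}), these two facts give (i) and (ii).
Condition (iii) holds by construction.

If a list has more than $4R$ cells, or if the answers are consistent
with no input, the tree stops with output $0$. Otherwise, it outputs the
point of $[0,2n]$ nearest to the last $\theta$, which is within
$2^{1-\Lambda}$ of $V$. There are $2\Lambda$ refinements, each with at
most $6\cdot8R=240\Lambda$ queries.

\emph{Size of the lists.} It remains to show that no list has more than
$4R$ cells when $x$ is isolated. Consider resolution $\tau$. Put $q=p$
if $L\leq1$, and $q=L\lfloor p/L\rfloor$ otherwise. If $q\geq1$, then
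$\lambda(q)\geq L$, and hence $T_q\geq3\tau$.

By (i) and (iii), each listed cell contains a point $t$ with
$\Psi(t)>V-3\tau$. Choose a route $c$ with $\head(c)\geq t$ and
$t+\tail(c)=\Psi(t)$. Its total earning exceeds $V-3\tau$ and is at most
$V$. It follows that
\begin{equation}\label{eq:head}
t\leq\head(c)<t+3\tau.
\end{equation}
If $q\geq1$, it also follows that $V_q(c_q)\geq V-T_q$. So $c_q$ belongs
to a set of at most $R$ values, the same for all listed cells. If $q=0$,
then $c_q=0$.

Let $F(a)$ be the largest earning of the first $q$ steps given $c_q=a$,
which is $0$ if $q=0$. The first $q$ steps of $c$ earn between
$F(c_q)-3\tau$ and $F(c_q)$, since otherwise replacing them would give a
route that earns more than $V$. By Lemma~\ref{lem:bonus}, the steps
$q+1,\ldots,p$ earn between $0$ and $2(p-q)\leq2L$. Using
(\ref{eq:head}) and $6\tau\leq L$, we conclude that
\[
t\in[F(c_q)-L,\ F(c_q)+2L].
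\]
There are at most $R$ such intervals, and each meets at most four cells.
\end{proof}

\begin{theorem}\label{thm:separable}
Let $n\geq2$, $0<\epsilon\leq1/2$, and $y\in\Sigma^n$. There is a
function $\bar V:\Sigma^n\to\mathbb R$, with
$0\leq\bar V(x)-W(x,y)\leq\epsilon n/2$ for all $x$, that is
$(\epsilon/6,M)$-separable for
\[
\log M=\bigO\big(\epsilon^{-1/2}\log^5(n/\epsilon)\big).
\]
The bound on $M$ does not depend on $\Sigma$, $w$, or $y$.
\end{theorem}
\begin{proof}
Let $\bar V(x)=\E[V(x)\mid\mathcal B]$. This function does not depend on
a cut, and it satisfies the first claim by (\ref{eq:VW}).

Fix a cut $p$. For each choice of bonuses in $\mathcal B$, apply
Lemma~\ref{lem:tree} to the tree of Proposition~\ref{prop:search}, with
$D=480\Lambda^2$, $H=2n$, and $\eta=2^{-\Lambda}/(HD)$. We obtain a
function within $2^{-\Lambda}$ of the output of the tree. The quantities
$\log(nN)$ and $\log(1/\eta)$ are $\bigO(\Lambda)$, so its norm is at
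most $M$, where
\[
\log M=\bigO(\Lambda^2\cdot\Lambda\cdot\Lambda\sqrt N)
=\bigO(\epsilon^{-1/2}\Lambda^5).
\]

Let $f_p$ be the average of these functions, conditional on
$\mathcal B$. Only finitely many trees occur, so $f_p$ is a convex
combination, and $\|f_p\|_{(p)}\leq M$. For each $x$,
Lemma~\ref{lem:isolation} and Proposition~\ref{prop:search} give
\[
|f_p(x)-\bar V(x)|\leq2^{-\Lambda}+2^{1-\Lambda}+2n\cdot2n\,8^{-\Lambda}
\leq4\cdot2^{-\Lambda}\leq\epsilon/6.\qedhere
\]
\end{proof}

\section{Deterministic estimates}\label{sec:estimates}
All our algorithms average an alignment weight over
$\mathcal G\times\mathcal G$. We first bound the error of such an
average. We then treat $\alpha_k(n)$ and $\alpha_k$ in turn.

A distribution $\pi$ on $\Sigma$ is within total variation distance
$|\Sigma|2^{-b}$ of some $\pi_\phi$, obtained by rounding its cumulative
probabilities to multiples of $2^{-b}$. Given $0<\epsilon\leq1/2$ and
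$M\geq1$, we use this $\phi$ with
\begin{equation}\label{eq:params}
b=\lceil\log(|\Sigma|/\epsilon)\rceil,\qquad
m=\lceil2\log(6M(b+2h)/\epsilon)\rceil.
\end{equation}

\begin{lemma}\label{lem:average}
Let $f:\Sigma^n\times\Sigma^n\to\mathbb R$ be symmetric, and suppose
that changing one symbol changes it by at most $1$. Suppose also that,
for every $y$, there is an $(\epsilon/6,M)$-separable function $g$ with
$0\leq g-f(\cdot,y)\leq\epsilon n/2$. With the parameters
(\ref{eq:params}), the average of $f$ over $\mathcal G\times\mathcal G$
is within $4\epsilon n$ of $\E f(X,Y)$, where all symbols of $X$ and $Y$
are independent with distribution $\pi$.
\end{lemma}
\begin{proof}
Replacing $\pi$ by $\pi_\phi$ changes the mean by at most $2\epsilon n$,
as one sees by coupling the symbols. Next fix $y$, and replace $X$ by a
uniform entry of $\mathcal G$. The mean of $g$ changes by at most
$\epsilon n/2$, by Proposition~\ref{prop:INW}. So the mean of
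$f(\cdot,y)$ changes by at most $\epsilon n$. By symmetry, replacing $Y$
by an independent entry of $\mathcal G$ costs another $\epsilon n$.
\end{proof}

\subsection{$\alpha_k(n)$}
The exact algorithm for $\alpha_k(n)$ in \cite{BS22} takes time
exponential in $n$. The following estimate needs no bonuses. It takes
time $2^{n^{1/2+o(1)}}$ when $\nu=\bigO(\log n)$, and less when the
alphabet is large.

\begin{theorem}\label{thm:finite}
A deterministic algorithm, given integers $k,n\geq2$ and
$\nu\geq\log n$, computes $\alpha_k(n)$ within $2^{-\nu}$ in time
$2^{\bigO(\sqrt{\nu(\nu+n/k)}\,\log^3n)}$ and in space polynomial in $n$
and $\nu$.
\end{theorem}
\begin{proof}
If $k\geq31\cdot2^\nu$, output $1$, which is correct by
Theorem~\ref{thm:rate}. Otherwise, put $\epsilon=2^{-\nu}/10$ and
$r=\min\{n,\lceil31n/k+\ln(1/\epsilon)\rceil\}$. Use the weights of
(\ref{eq:dW}). Let $W^\circ$ be the largest weight of an alignment all
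of whose pairs satisfy $|i-j|\leq r$. By Lemma~\ref{lem:matches} and
Markov's inequality, $W^\circ=W$ for uniform strings except with
probability at most $\epsilon$. Hence
$|\E W-\E W^\circ|\leq\epsilon n$.

Fix $y$ and a cut $p$. Let $F_{x'}(a)$ be the largest weight of such an
alignment that uses only $x[1..p]$ and $y[1..a]$. Let $G_{x''}(a)$ be
the analogous quantity for $x[p+1..n]$ and $y[a+1..n]$. Then
\[
W^\circ=\max\{F_{x'}(a)+G_{x''}(a):0\leq a\leq n,\ |a-p|\leq r\}.
\]
Indeed, a given alignment splits at the largest of $0$, $p-r$, and the
positions of $y$ aligned with symbols of $x'$.

Since $F_{x'}(a)$ takes at most $2n+1$ values, each function
$[F_{x'}(a)+G_{x''}(a)\geq\theta]$ is a test. So $[W^\circ\geq\theta]$
is a $(2r+1)$-query. Now $W^\circ=\frac12\sum_{j=1}^{2n}[W^\circ\geq j/2]$.
Apply Lemma~\ref{lem:tree} to each term, with $D=H=1$ and
$\eta=\epsilon/(6n)$. This shows that $W^\circ(\cdot,y)$ is
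$(\eps{}ilon/6,M)$-separable with
$\log M=\bigO(\sqrt{\nu(\nu+n/k)}\log^{3/2}n)$.

Output the average of $2-2W^\circ/n$ over $\mathcal G\times\mathcal G$,
evaluating $W^\circ$ by dynamic programming. By Lemma~\ref{lem:average},
the error is at most $10\epsilon=2^{-\nu}$. Finally, $b=\bigO(\nu)$ and
$m=\bigO(\log M+\nu)$, so $\log|\mathcal G|=b+2mh$ is within the stated
bound.
\end{proof}

\subsection{$\alpha_k$}
We now reach the main result.

\begin{theorem}\label{thm:main}
Let $\epsilon\leq1/2$ be a power of two.
\begin{enumerate}
\item[(a)] A deterministic algorithm, given $k\geq2$ and $\epsilon$,
outputs a rational number within $\epsilon$ of $\alpha_k$. It uses space
polynomial in $1/\epsilon$ and time $2^{\bigO(E)}$, with $E$ as in
(\ref{eq:E}). In particular, its time is
\[
2^{\bigO(\epsilon^{-1/2}\log^6(1/\epsilon))},
\]
uniformly in $k$.
\item[(b)] Fix a finite alphabet, a rational distribution $\pi$, and
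symmetric rational weights $w$ in $[0,1]$. The limit $l$ of
Theorem~\ref{thm:LMT} can be computed within $\epsilon$,
deterministically, in the time displayed in (a) and in polynomial space,
with constants that depend on these data. This applies to each
Chv\'atal--Sankoff constant $\gamma_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). Choose an even $n=\bigO(\epsilon^{-3})$ with
$Q(n)\leq\epsilon/4$. Apply Theorem~\ref{thm:separable} and
Lemma~\ref{lem:average} to $f=W$, with $\epsilon/16$ in place of
$\epsilon$. The average $\hat l$ of $W/n$ over
$\mathcal G\times\mathcal G$ is within $\epsilon/4$ of $l(n)$, hence
within $\epsilon/2$ of $l$.

Both $b$ and $h$ are $\bigO(\log(1/\epsilon))$, and
$m=\bigO(\epsilon^{-1/2}\log^5(1/\epsilon))$. Therefore
\[
\log|\mathcal G|=b+2mh=\bigO\big(\epsilon^{-1/2}\log^6(1/\epsilon)\big).
\]
The algorithm generates the pairs one at a time, computes $W$ for each
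by dynamic programming, and keeps a running sum.

For (a), output $1$ if $k\geq31/\epsilon$, as Theorem~\ref{thm:rate}
permits. Otherwise, $b=\bigO(\log(1/\epsilon))$ with an absolute
constant. The preceding procedure, with the weights of (\ref{eq:dW}),
gives $|2-2\hat l-\alpha_k|\leq\epsilon$. This achieves the first term
in (\ref{eq:E}).

Alternatively, Theorem~\ref{thm:rate} provides a length
$n=\bigO(\log(1/\epsilon)/(k\epsilon^2))$ with $q_k(n)\leq\epsilon/2$.
Apply Theorem~\ref{thm:finite} with $\nu=\lceil\log(n/\epsilon)\rceil$.
This achieves the second term in (\ref{eq:E}). We run the procedure with
the smaller bound.
\end{proof}

\paragraph{Remark}
The result can be put in the form of (\ref{eq:BS}). Given $s\geq2$,
apply the first procedure with $\epsilon$ of order $s^{-2}\log^{12}s$,
with a large enough constant. We obtain an explicit list of at most
$2^s$ pairs of strings whose average distance per symbol,
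$\hat\alpha_k(s)$, satisfies
\[
\hat\alpha_k(s)-C\,\frac{\log^{12}s}{s^2}\ \leq\ \alpha_k\ \leq\
\hat\alpha_k(s)+C\,\frac{\log^{12}s}{s^2}
\]
for an absolute constant $C$. (If $\epsilon>1/2$ or $k\geq31/\epsilon$,
one pair of distinct symbols serves.) With the same number of pairs,
(\ref{eq:BS}) gives an interval of width of order $\sqrt{\log s/s}$, for
fixed $k$.

\section{Conclusions and further questions}\label{sec:conclusion}
We have reduced the deterministic cost of approximating $\alpha_k$ and
$\gamma_k$ from $2^{\epsilon^{-2+o(1)}}$ to $2^{\epsilon^{-1/2+o(1)}}$.
The logarithmic factors make the algorithm impractical at any accuracy
of numerical interest, where the methods of \cite{BS22,Lue09,Ros24}
remain preferable.

The main open problem is whether a deterministic algorithm can run in
time polynomial, or quasi-polynomial, in $1/\epsilon$. Our exponent
$1/2$ comes from the degree of a polynomial that approximates a
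disjunction. The analysis holds for every fixed $y$, and it might be
improved by using the randomness of both strings at once.

For large alphabets, one may ask whether the two terms in (\ref{eq:E})
can be replaced by $1+(k\epsilon)^{-1/2}$, up to logarithmic factors.

Finally, for fixed $k$, our bounds on the rate of convergence still
differ by a factor of order $\sqrt{n\log n}$. We leave open the true
exponent of $q_k(n)$.

\begin{thebibliography}{MPVX15}
\bibitem[AB26]{AB26} S.~Armstrong and A.~Bou-Rabee. Fluctuation bounds
for rotationally invariant first-passage percolation. arXiv:2610.42124,
2026.

\bibitem[AGHP92]{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and
R.~Peralta. Simple constructions of almost $k$-wise independent random
variables. \emph{Random Structures Algorithms}, 3, 1992.

\bibitem[AKO10]{AKO10} A.~Andoni, R.~Krauthgamer, and K.~Onak.
Polylogarithmic approximation for edit distance and the asymmetric query
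complexity. In \emph{FOCS}, 2010.

\bibitem[Ale94]{Ale94} K.~S. Alexander. The rate of convergence of the
mean length of the longest common subsequence. \emph{Ann. Appl.
Probab.}, 4:1074--1082, 1994.

\bibitem[Aro98]{Aro98} S.~Arora. Polynomial time approximation schemes
for Euclidean traveling salesman and other geometric problems.
\emph{J.~ACM}, 45, 1998.

\bibitem[BCW98]{BCW98} H.~Buhrman, R.~Cleve, and A.~Wigderson. Quantum
vs.\ classical communication and computation. In \emph{STOC}, 1998.

\bibitem[BLM03]{BLM03} S.~Boucheron, G.~Lugosi, and P.~Massart.
Concentration inequalities using the entropy method. \emph{Ann.
Probab.}, 31, 2003.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BS22]{BS22} G.~Bilardi and M.~Schimd. Computable bounds and
Monte Carlo estimates of the expected edit distance. arXiv:2211.07644,
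2022.

\bibitem[CS75]{CS75} V.~Chv\'atal and D.~Sankoff. Longest common
subsequences of two random sequences. \emph{J. Appl. Probab.},
12:306--315, 1975.

\bibitem[GMR16]{GMR16} S.~Ganguly, E.~Mossel, and M.~Z. R\'acz. Sequence
assembly from corrupted shotgun reads. In \emph{ISIT}, 2016.

\bibitem[HMR+24]{HMR+24} G.~T. Heineman, C.~Miller, D.~Reichman,
A.~Salls, G.~S\'ark\"ozy, and D.~Soiffer. Improved lower bounds on the
expected length of longest common subsequences. arXiv:2407.10925, 2024.

\bibitem[INW94]{INW94} R.~Impagliazzo, N.~Nisan, and A.~Wigderson.
Pseudorandomness for network algorithms. In \emph{STOC}, 1994.

\bibitem[IW97]{IW97} R.~Impagliazzo and A.~Wigderson. P = BPP if E
requires exponential circuits: derandomizing the XOR lemma. In
\emph{STOC}, 1997.

\bibitem[KKL+20]{KKL+20} V.~Kabanets, S.~Koroth, Z.~Lu, D.~Myrisiotis,
and I.~C. Oliveira. Algorithms and lower bounds for De Morgan formulas
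of low-communication leaf gates. In \emph{CCC}, 2020.

\bibitem[KLS96]{KLS96} J.~Kahn, N.~Linial, and A.~Samorodnitsky.
Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16,
1996.

\bibitem[LMT12]{LMT12} J.~Lember, H.~Matzinger, and F.~Torres. The rate
of the convergence of the mean score in random sequence comparison.
\emph{Ann. Appl. Probab.}, 22:1046--1058, 2012.

\bibitem[LN90]{LN90} N.~Linial and N.~Nisan. Approximate
inclusion-exclusion. \emph{Combinatorica}, 10, 1990.

\bibitem[LS09]{LS09} N.~Linial and A.~Shraibman. Lower bounds in
communication complexity based on factorization norms. \emph{Random
Structures Algorithms}, 34, 2009.

\bibitem[Lue09]{Lue09} G.~S. Lueker. Improved bounds on the average
length of longest common subsequences. \emph{J.~ACM}, 56, 2009.

\bibitem[MPVX15]{MPVX15} G.~L. Miller, R.~Peng, A.~Vladu, and S.~C. Xu.
Improved parallel algorithms for spanners and hopsets. In \emph{SPAA},
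2015.

\bibitem[MR26]{MR26} X.~Mao and A.~Rubinstein. Approximation schemes for
edit distance and LCS in quasi-strongly subquadratic time.
arXiv:2603.29702, 2026.

\bibitem[MVV87]{MVV87} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani.
Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.

\bibitem[Ros24]{Ros24} M.~Rosenfeld. Upper bounds on the average edit
distance between two random strings. arXiv:2407.18113, 2024.

\bibitem[Shu72]{Shu72} B.~O. Shubert. A sequential method seeking the
global maximum of a function. \emph{SIAM J. Numer. Anal.}, 9, 1972.
\end{thebibliography}
\end{document}
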